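# The Limits of Reward and Action Poisoning in Reinforcement Learning without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangi, Xu, Tran-Thanh and Franceschetti showed that an attacker who alters both bounded rewards and actions can impose any policy on any order-optimal episodic learner. The attack costs $\tilde O(\sqrt T)$ and uses no knowledge of the MDP. We show that both properties depend on the resets between episodes, and we determine what replaces them in communicating MDPs.

Define the price of an attack as its expected cost plus the expected number of deviations from the target. Against learners with regret $\tilde O(D^\alpha\sqrt T)$ on MDPs of diameter $D$, the optimal worst-case price is $\tilde\Theta(T^{(2\alpha+1)/(2\alpha+2)})$, even when the attacker knows the MDP. This is $\tilde\Theta(T^{2/3})$ at the optimal regret rate, and the lower bound needs only two states.

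An attacker who does not know the MDP can be forced to pay a *linear* price with $O(\log T/\log D)$ states, for every $\log^{20}T\le D\le\sqrt T$. A new black-box attack shows that this number of states is optimal up to a constant factor.

## 1 Introduction

Many systems controlled by reinforcement learning (RL), such as queues, inventories and power networks, run continuously and are never restarted. Their commands and feedback travel over links that a third party may hijack. This paper asks how much control such a party can obtain, and at what price.

We use the man in the middle (MITM) model of Rangi et al. [2022]. The attacker may replace the learner's action before it is executed, and may replace the resulting reward by any number in $[0,1]$. Its goal is to make the learner follow a target policy $\pi^+$.

Rangi et al. found that neither manipulation always suffices alone, but that a simple combination does. Whenever the learner deviates, the attacker executes the target action and reports reward zero. Against any learner with regret $\tilde O(H^\alpha\sqrt T)$ over episodes of length $H$, both the cost and the number of deviations are $\tilde O(H^\alpha\sqrt T/\mu_0)$. Here $\mu_0$ is the smallest mean reward of a target action. The attack is black-box, and its guarantee is uniform over all transition kernels. Liu and Lai [2023] obtained a similar guarantee for episodic Markov games.

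This bound says nothing about one long episode. In regret minimization, the remedy is to replace $H$ by the diameter of the MDP [Jaksch et al., 2010], and it is natural to ask whether the same can be done for attacks. The difficulty is that the learner's guarantee refers to the *poisoned* MDP. An attack cannot change $H$, but redirecting actions can make the diameter arbitrarily large.

| Setting | Attacker | Worst-case price |
|---|---|---|
| Episodic | Black-box | $\tilde\Theta(\sqrt T)$ [Rangi et al., 2022] |
| No resets | White-box | $\tilde\Theta(T^{2/3})$ (Theorems 1, 2) |
| No resets, constant $S$ | Black-box | $\tilde\Theta(T^{2/3})$ (Theorems 1, 4) |
| No resets, $S\le \frac{\log T}{48\log D}$ | Black-box | $o(T)$ (Theorem 4) |
| No resets, $S\le \frac{66\log T}{\log D}$ | Black-box | $\Theta(T)$ (Theorem 3) |

*Table 1: Combined reward and action manipulation with bounded rewards, $S$ states and two actions. The rows without resets use the regret guarantee of UCRL2B and the diameter bound $D=\log^{20}T$.*

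### 1.1 Summary of Contributions

For white-box attacks, we construct a two-state MDP of diameter one on which a budget of $\tilde O(\sqrt T)$ leaves $T/\mathrm{polylog}\,T$ deviations. The same construction gives a lower bound on the price for a general regret guarantee. We match it on every communicating MDP up to a factor $O(S^2D)$. In particular, the constant $\alpha$, which only affects a power of $H$ in the episodic bound, now determines the exponent of $T$.

For black-box attacks, we show that combined manipulation can fail altogether. We exhibit two MDPs that differ only in the successor of one state. Each can be attacked at sublinear price, but no single attack achieves this on both. We then give a black-box attack whose overhead is exponential in $S$. Together these results locate the threshold for black-box attackability at $S\log D=\Theta(\log T)$.

The lower bounds cover all randomized, history-dependent attacks, including those that tamper with target actions. They are minimax statements: the instances depend on $T$, and the learners are built for the purpose. We obtain each learner from an arbitrary given one, losing only a constant factor in its regret guarantee.

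## 2 Problem Formulation

An MDP $M$ has $S\ge2$ states and $A\ge 2$ actions. Each pair $(s,a)$ has a joint law for a reward in $[0,1]$ and a next state. We write $\mu(s,a)$ for the mean reward and $P(\cdot|s,a)$ for the transition kernel.

The diameter $D(M)$ is the maximum, over $s\ne s'$, of the least expected time to reach $s'$ from $s$. The MDP is *communicating* if $D(M)<\infty$. Its optimal average reward $g$ is then independent of the initial state. The learner interacts with $M$ in a single run of $T$ steps, and $T$ is known to all parties.

A *regret profile* is a continuous nondecreasing function $R$ on $[1,\infty)$ with $R(d)\ge\sqrt{dT}$. It may depend on $S$, $A$ and $T$. An algorithm is an *$R$-learner* if, in the absence of attack,

$$\mathbb E\sum_{i=1}^t(g-r_i)\le R(D(M))$$

for every communicating $M$, every initial state and every $t\le T$. The condition $R(d)\ge\sqrt{dT}$ reflects the regret lower bound of Jaksch et al. [2010]. Two standard examples are:

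- UCRL2, with $R(d)=\tilde O(dS\sqrt{AT})$ [Jaksch et al., 2010, Theorem 2];
- UCRL2B, with $R(d)=\tilde O(S\sqrt{dAT}+d^2S^2A)$ [Fruit et al., 2020, Theorem 1].

At step $t$ the learner selects $a_t$ in state $s_t$. The attacker sees this choice and executes an action $a^o_t$. The environment draws $(r_t,s_{t+1})$ from the law of $(s_t,a^o_t)$. The attacker then chooses $r^o_t\in[0,1]$, and the learner observes $(r_t^o,s_{t+1})$.

The target $\pi^+$ is a deterministic stationary policy with $\mu(s,\pi^+(s))\ge\mu_0>0$ for all $s$. The attack cost and the number of deviations are

$$C=\sum_{t=1}^T\big(|r^o_t-r_t|+\mathbf 1(a^o_t\ne a_t)\big),\qquad L=\sum_{t=1}^T\mathbf 1(a_t\neq\pi^+(s_t)).$$

The *price* of the attack is $\mathbb E[C+L]$. A *white-box* attack may depend on $M$, and a *black-box* attack may not. Our attacks use $R$ and $\mu_0$ to set one parameter, but do not know the learner's algorithm. Our lower bounds allow the attacker to know it.

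When $R(1)\le\mu_0T$, define $n_*\ge1$ and $\Psi$ by

$$\Psi=\frac{T}{n_*}=\frac{R(n_*)}{\mu_0}. \tag{1}$$

For every profile, $n_*\le T^{1/3}$ and $\Psi\ge T^{2/3}$. If $R(d)=\kappa d^\alpha\sqrt T$, then

$$\Psi=(\kappa/\mu_0)^{1/(1+\alpha)}\,T^{(2\alpha+1)/(2\alpha+2)}.$$

For fixed $S$, $A$ and $\mu_0$, the profiles of UCRL2 and UCRL2B give $\Psi=\tilde\Theta(T^{3/4})$ and $\Psi=\tilde\Theta(T^{2/3})$, respectively. Throughout, $c$, $c_1$ and $T_0$ denote positive absolute constants.

## 3 Attacks in the White-Box Setting

We show in Section 3.1 that a price of order $\Psi$ is necessary. Section 3.2 gives an attack that attains it.

### 3.1 Insufficiency of a $\sqrt T$ Budget

Let $M_n$ have states $\{1,2\}$ and actions $\{+,-\}$, with target action $+$ in both states. In state $s$, action $+$ pays $s\mu_0$ and changes the state with probability $1/(100n)$. Action $-$ pays $1$ and always changes the state. Thus $D(M_n)=1$.

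**Theorem 1.** *Let $T\ge T_0$, $\mu_0\le1/8$ and $1/\mu_0\le n\le\sqrt T$. Suppose that an $R$-learner exists for two states and two actions. Then there is a $c_1R$-learner against which every attack on $M_n$ satisfies, with probability at least $1-1/T$,*

$$C+L\ge \frac{cT}{n}\qquad\text{or}\qquad C\ge\frac{R(n)}{2\mu_0}.$$

*In particular, if $n_*\ge1/\mu_0$, the choice $n=n_*$ forces a price of $\Omega(\Psi)$.*

If $C+L$ is much smaller than $T/n$, the learner sees itself wait for long periods in the worse state. In an unattacked MDP, a good learner is unlikely to do this unless the diameter is at least of order $n$. The learner can therefore afford a further regret of $R(n)$, and it spends this on the non-target action. The proof is in Appendix B.

To see the effect of a small budget, suppose that $C\le B\sqrt T$ with $B$ polylogarithmic and $\mu_0$ fixed. Taking $n=\max\{1/\mu_0,B^2\}$ excludes the second alternative, so $L\ge T/\mathrm{polylog}\,T$.

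### 3.2 Optimal Attack by Steering

For a stationary randomized policy $\rho$, the *steering attack* $\mathsf A(\rho)$ is

$$a_t^o\sim\rho(\cdot|s_t),\qquad r^o_t=\begin{cases}0&\text{if }a_t\ne\pi^+(s_t),\\ r_t&\text{if }a_t=a^o_t=\pi^+(s_t),\\ 1&\text{otherwise.}\end{cases}$$

The attack of Rangi et al. is $\mathsf A(\pi^+)$. We instead choose $\rho$ to spend a $1/n$ fraction of the time touring the state space. This costs about $T/n$ and keeps the poisoned diameter of order $n$. In effect the attacker pays for its own resets, and (1) balances this expense against the learner's regret.

**Theorem 2.** *For every MDP of diameter at most $D$, every target and every $n\ge1$, there is a policy $\rho$ such that the price of $\mathsf A(\rho)$ against every $R$-learner is at most*

$$\frac{6R(S^2Dn)}{\mu_0}+\frac{2T}{n}+2S^2D .$$

*For a suitable $n$, the price is at most $10S^2D\,\Psi$.*

The proof is in Appendix C. It makes no ergodicity or mixing assumption on the target.

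## 4 Attacks in the Black-Box Setting

The policy in Theorem 2 depends on which states the target visits in the long run. We now show that an attacker may learn this too late to use it.

### 4.1 Insufficiency of Combined Reward and Action Manipulation

Given $T$ and $D$, set

$$\mu_0=\frac1{2000},\qquad p=D^{-1/4},\qquad v=p^2,\qquad k=\Big\lceil\frac{32\log T}{\log D}\Big\rceil .$$

The states are the initial state $x_0$, *gates* $x_1,\dots,x_k$, *bonus states* $y_1,\dots,y_k$, and an end state $x_{k+1}$. There are two actions, and the target is $+$ everywhere. Both actions pay $1$ at bonus states and $\mu_0$ elsewhere. The transition probabilities from a gate $x_j$ are:

| Action | to $x_{j-1}$ | to $x_{j+1}$ | to $y_j$ | to $x_j$ |
|---|---|---|---|---|
| $+$ | $0$ | $p$ | $\mu_0$ | $1-p-\mu_0$ |
| $-$ | $v$ | $v$ | $1-2v$ | $0$ |

Both actions lead from $y_j$ to $x_j$, and from $x_0$ to $x_1$. From $x_{k+1}$, both actions lead to $x_0$ in the MDP $M_{\rm loop}$, and to $x_k$ in the MDP $M_{\rm sink}$. The two MDPs are otherwise identical.

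**Theorem 3.** *Let $T\ge T_0$ and $\log^{20}T\le D\le\sqrt T$. Then:*

1. *Both MDPs have diameter at most $D$ and $S=2k+2\le 66\log T/\log D$ states.*
2. *Suppose that an $R$-learner exists for $S$ states and three actions. Then there is a $c_1R$-learner for $S$ states and two actions against which every black-box attack has $\mathbb P(C+L\ge cT)\ge1/3$ on $M_{\rm loop}$ or on $M_{\rm sink}$.*

Action $-$ has two effects: it collects a bonus, and it allows backward travel. In $M_{\rm loop}$ all gates are visited repeatedly, so the attacker must block this action at most of them to hide the bonuses. In $M_{\rm sink}$ the same blocking makes $x_0$ practically unreachable, and the learner's guarantee then constrains nothing.

The attacker cannot tell the two MDPs apart until it has passed every gate. By then the learner has measured how each gate behaves, and will notice a change. The proof is in Appendix D.

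For $D=\log^{20}T$, the construction has $O(\log T/\log\log T)$ states, and Theorem 2 attacks each MDP at price $\tilde O(\Psi)$. One bit of knowledge therefore separates a linear price from $\tilde O(\Psi)$. For $D=T^{1/8}$, the number of states is an absolute constant, and the white-box price is still sublinear for both example profiles.

### 4.2 Efficient Attack on Small State Spaces

The following attack first observes the target chain. It then overrides the target at each state with probability inversely proportional to how often that state was seen.

> **Algorithm 1: Black-box steering**
>
> **Input:** the target $\pi^+$ and an integer $1\le n\le T$.
>
> 1. Run $\mathsf A(\pi^+)$ for $n$ steps. Let $N_s$ be the number of these steps taken in state $s$.
> 2. Let $w_s$ be the smallest power of two that is at least $2(N_s+1)$.
> 3. Let $\rho_w$ take a uniformly random action in state $s$ with probability $1/w_s$, and take $\pi^+(s)$ otherwise.
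> 4. Run $\mathsf A(\rho_w)$ for the remaining steps.

The learner has no guarantee in an environment that changes at step $n$. However, the first $n$ steps remain plausible under the final poisoned MDP, and a change of measure transfers the guarantee.

**Theorem 4.** *Let $\lambda=80S^2AD\log(2ST)$. On every MDP of diameter at most $D$, the price of Algorithm 1 against every $R$-learner is at most*

$$7\lambda^S\Big(\frac Tn+\frac{R(\lambda^Sn)}{\mu_0}\Big).$$

*If $R(bd)\le b^2R(d)$ for all $b,d\ge1$, the choice $n=\lfloor n_*\rfloor$ gives a price of at most $21\lambda^{3S}\Psi$.*

The proof is in Appendix E. Both example profiles satisfy the growth condition.

**Remark 1.** Take two actions, $\mu_0=1/2000$, $\log^{20}T\le D\le\sqrt T$, and a large enough constant multiple of either example profile. If $S\le\log T/(48\log D)$, then $\lambda\le D^2$ for large $T$, and Theorem 4 gives a price of $\tilde O(T^{7/8})$. If $66\log T/\log D$ states are allowed, Theorem 3 gives a linear price. In this regime, a black-box attacker needs a run of length $D^{\Theta(S)}$, while a white-box attacker needs only a length polynomial in $S$ and $D$.

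## 5 Additional Related Work

The closest work without resets is that of Rakhsha et al. [2020a, 2020b], on white-box poisoning of rewards and transitions in ergodic MDPs. Their online bounds involve the learner's regret in the poisoned MDP and the bias of that MDP. This gives a $\sqrt T$ rate on a fixed instance where their attack is feasible. Theorem 1 shows that, in the MITM model, no such rate holds uniformly over MDPs of bounded diameter. Our Lemma 3 uses their method of converting regret into a count of deviations.

Rakhsha et al. [2021] give a black-box attack with unbounded rewards against a population of learners. Liu and Lai [2021] give a black-box action attack on episodic learners with small dynamic regret. Our $C$ and $L$ are the cost and loss of Liu and Lai [2023]. Aguilar Escamilla et al. [2026] characterize attackability by reward poisoning in linear MDPs.

Balasubramanian et al. [2024] separate known from unknown environments for reward poisoning in combinatorial bandits. Theorem 3 is a separation of this kind. It concerns tabular MDPs and an attacker who controls both channels, for whom the episodic problem has no such separation.

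Ma and Zhou [2023] perturb the target arm by a vanishing amount in adversarial bandits, and prove lower bounds by choosing the victim. Rani and Franceschetti [2026] study the detection of MITM attacks in RL. Fruit et al. [2018] explain how unreachable states make optimistic learners explore indefinitely, which motivates the return stage in our proof of Theorem 3.

## 6 Conclusion

The episodic guarantee for combined reward and action poisoning does not extend to communicating MDPs. The optimal worst-case price rises from $\sqrt T$ to $\Psi\ge T^{2/3}$, and black-box attacks fail once $S\log D$ exceeds a constant multiple of $\log T$.

Two questions remain open. We have not determined the best polynomial dependence on $S$ and $D$ in Theorem 2. Also, Theorem 1 extends to learners whose regret scales with the bias span (Remark 2), but our proof of Theorem 3 uses the diameter.

# Supplementary Material

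## A Auxiliary Lemmas

Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Every communicating MDP has a bias function $h$ such that

$$\Delta(s,a):=g+h(s)-\mu(s,a)-Ph(s,a)\ge0,$$

with equality for some action in each state [Puterman, 1994]. In particular, $Ph(s,a)\le h(s)+g$. Applying this along a fastest route between two states gives the known bound [cf. Bartlett and Tewari, 2009]

$$\mathrm{sp}(h):=\max h-\min h\le gD(M). \tag{2}$$

Define the martingales $Y_t=\sum_{i\le t}(r_i-\mu(s_i,a_i))$ and $Z_t=\sum_{i\le t}(h(s_{i+1})-Ph(s_i,a_i))$. The realized regret is

$$X_t:=\sum_{i\le t}(g-r_i)=\sum_{i\le t}\Delta(s_i,a_i)+h(s_{t+1})-h(s_1)-Y_t-Z_t. \tag{3}$$

**Lemma 1.** *For an $R$-learner in an unattacked MDP of diameter $d\le T$, and for $t\le T$,*

$$\mathbb E\sum_{i\le t}\Delta(s_i,a_i)\le2R(d),\qquad \mathbb E\max\{X_t,0\}\le6R(d).$$

*Proof.* The first bound follows from (2), (3) and $d\le\sqrt{dT}\le R(d)$.

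For the second we use the total variance argument [Azar et al., 2017; Fruit et al., 2020]. Let $u=\max h-h$, which takes values in $[0,d]$. Since $u(s)-Pu(s,a)\le1$, we have $u(s)^2-(Pu(s,a))^2\le2d$. Telescoping gives

$$\mathbb EZ_t^2=\mathbb E\sum_{i\le t}\big[u(s_{i+1})^2-(Pu(s_i,a_i))^2\big]\le d^2+2dT\le3dT.$$

Also $\mathbb EY_t^2\le T$. By (3), $\mathbb E\max\{X_t,0\}\le2R(d)+d+\sqrt T+\sqrt{3dT}\le6R(d)$. ∎

A *cut* is a nonempty proper set $U$ of states. For a matrix $F$, write $F(U)=\sum_{s\in U,\,s'\notin U}F(s,s')$. The next estimate is of a standard type.

**Lemma 2.** *Let a Markov chain $P$ have a stationary distribution $\nu$, and put $Q(s,s')=\nu(s)P(s'|s)$. If $Q(U)\ge\phi>0$ for every cut, then all expected hitting times are at most $S/\phi$.*

*Proof.* Every cut can be left, so the chain is irreducible. Fix a state $z$ and let $f(s)$ be the expected time to hit it. Then $f(z)=0$ and $f-Pf=1$ elsewhere.

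Let $a>a'$ be consecutive values of $f$, and let $U=\{f\ge a\}$. Stationarity gives $Q(U)=Q(U^c)$ and

$$1\ge\sum_{s\in U}\nu(s)(f-Pf)(s)=\sum_{s\notin U,\,s'\in U}Q(s,s')f(s')-\sum_{s\in U,\,s'\notin U}Q(s,s')f(s')\ge\phi\,(a-a').$$

There are fewer than $S$ such gaps. ∎

Let $K$ be the number of steps with $a^o_t\ne\pi^+(s_t)$. Under a steering attack, a step counted by neither $K$ nor $L$ is free, and any other step costs at most $2$. Hence

$$C+L\le3L+2K. \tag{4}$$

**Lemma 3.** *Suppose that the chain of $\rho$ has expected hitting times at most $d$ and stationary distribution $\nu$. Let $\omega=\sum_s\nu(s)\big(1-\rho(\pi^+(s)|s)\big)$. Under $\mathsf A(\rho)$, from any initial state and against any $R$-learner,*

$$\mathbb EL\le 2R(d)/\mu_0,\qquad \mathbb EK\le\omega(T+d).$$

*Proof.* The learner faces a fixed MDP of diameter at most $d$ in which all actions share one kernel. Target actions have mean reward at least $\mu_0$, and the others pay zero. Every deviation therefore has $\Delta\ge\mu_0$. Lemma 1 gives the first bound if $d\le T$. Otherwise $L\le T\le R(d)$.

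For the second bound, apply (2) and (3) to the chain of $\rho$, viewed as a one-action MDP with reward $1-\rho(\pi^+(s)|s)$. Its gain is $\omega$, and $\Delta\equiv0$. ∎

## B Proof of Theorem 1

Let $\mathfrak L$ be the given learner. Put $p=1/(100n)$ and $m=\lfloor T/12\rfloor$. Then $p\le\mu_0$ and $pm\ge\sqrt T/1300$. The new learner has three stages.

1. Run $\mathfrak L$ for $6m$ steps. Let $E$ be the event that the following hold at both states $s$:
   - action $+$ was selected at least $m$ times;
   - the first $m$ such steps changed the state at most $2pm$ times;
   - their average reported reward is within $\mu_0/10$ of $s\mu_0$.
2. If $E$ holds, select $-$ until $N=\lceil R(n)/\mu_0\rceil$ rewards below $1/2$ have been reported in this stage.
3. Run a fresh copy of $\mathfrak L$ for the remaining time.

**Regret without attack.** Fix any communicating MDP on these states and actions, with diameter $d$. We may assume $d\le T$, since otherwise $R(d)\ge T$. Stages 1 and 3 each contribute at most $R(d)$. Stage 2 contributes at most $gT\,\mathbb P(E)$.

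Suppose that, for some $s$, the pair $(s,+)$ changes the state with probability above $4p$, or has mean reward more than $\mu_0/5$ away from $s\mu_0$. Successive outcomes of this pair are i.i.d. The multiplicative Chernoff bounds give $\mathbb P(E)\le e^{-\Omega(pm)}\le1/T$, so Stage 2 contributes at most $1$.

Otherwise both switching probabilities are at most $4p$, and

$$\mu(1,+)\le1.2\mu_0,\qquad 1.8\mu_0\le\mu(2,+)\le2.2\mu_0.$$

There are three cases.

- **(a) $g>4\mu_0$.** At a state $s$ maximizing $h$, we have $\Delta(s,+)\ge g-2.2\mu_0\ge g/4$.
- **(b) $d<n$.** By (2), $4p\,\mathrm{sp}(h)\le0.04g$. From $\Delta(2,+)\ge0$ we get $1.8\mu_0\le1.04g$. Hence $\Delta(1,+)\ge0.96g-1.2\mu_0\ge g/4$.
- **(c) $g\le4\mu_0$ and $d\ge n$.** Since $g\le1/2$, only steps with reward below $1/2$ add regret in Stage 2. That stage contributes at most $4\mu_0N\le5R(d)$.

In cases (a) and (b), the event $E$ requires $m$ uses of a pair with $\Delta\ge g/4$. Lemma 1 gives $\mathbb P(E)\,mg/4\le2R(d)$, so $gT\,\mathbb P(E)=O(R(d))$. The new algorithm is therefore a $c_1R$-learner.

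**Behaviour under attack on $M_n$.** Call a step *clean* if $a_t=a_t^o=+$. At most $C+L$ steps are not clean. Generate the state changes at clean steps in state $s$ from an i.i.d. Bernoulli$(p)$ sequence with partial sums $e_s(\cdot)$. With probability at least $1-1/T$,

$$e_s(m)\le1.1pm\quad\text{and}\quad e_s(2m)\ge1.9pm\qquad(s=1,2).$$

Assume these inequalities, and assume $C+L\le pm/10$. Since $pm/10\ge T/(13000n)$, it suffices to prove $C\ge N/2$.

Stage 1 has at least $5m$ clean steps. One state therefore has at least $2m$ of them, and is left at least $1.9pm$ times. The other state is left at least $1.9pm-1$ times. At least $1.8pm-1>1.1pm$ of those exits are clean, so that state also has more than $m$ clean steps.

Among the first $m$ selections of $+$ at either state $s$, there are at most $e_s(m)+C\le2pm$ state changes. Their total reported reward differs from $ms\mu_0$ by at most $C\le\mu_0m/10$. Thus $E$ holds.

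Stage 2 cannot last until the end of the run, since that would give $L\ge T/2$. So $N$ rewards below $1/2$ are reported for action $-$. Each requires an action manipulation or a contamination above $1/2$. Hence $C\ge N/2$. ∎

**Remark 2.** The proof also applies to guarantees of the form $R(\max\{1,\mathrm{sp}(h)\})$. Set $N=\lceil R(\mu_0n)/\mu_0\rceil$, and separate cases (b) and (c) by whether $\mathrm{sp}(h)<\mu_0n$. In case (b) we then have $g\ge1.76\mu_0$ and $\Delta(1,+)\ge g-1.24\mu_0\ge g/4$. Theorem 1 follows with $R(\mu_0n)$ in place of $R(n)$. For fixed $\mu_0$, the exponent of $T$ is unchanged.

## C Proof of Theorem 2

Consider a tour that starts at state $1$ and travels to states $2,\dots,S,1$ in order, using a fastest policy for each leg. Its expected length is at most $SD$. Let $q^{\rm tour}(s,a)$ be the expected number of uses of $(s,a)$, divided by the expected length. The tour ends where it starts, so $q=q^{\rm tour}$ satisfies

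$$\sum_aq(s',a)=\sum_{s,a}q(s,a)P(s'|s,a)\qquad\text{for all }s'. \tag{5}$$

Let $q^+$ be a stationary state-action distribution of $\pi^+$. It also satisfies (5). Define

$$q=(1-1/n)\,q^++q^{\rm tour}/n,\qquad \nu(s)=\sum_aq(s,a),\qquad\rho(a|s)=q(s,a)/\nu(s).$$

The tour visits every state, so $\nu>0$. By (5), $\nu$ is stationary for $\rho$.

Every tour leaves every cut at least once. The stationary flow out of each cut is therefore at least $1/(nSD)$, and Lemma 2 bounds the hitting times by $d=S^2Dn$. Only $q^{\rm tour}$ uses non-target actions, so $\omega\le1/n$. Lemma 3 and (4) give the first claim.

If $n_*\ge S^2D$, take $n=n_*/(S^2D)$. The price is at most $6\Psi+2S^2D\Psi+2S^2D\le10S^2D\Psi$. Otherwise $S^2D\Psi>T$, and the bound $C+L\le3T$ suffices. ∎

## D Proof of Theorem 3

Put

$$m=\lfloor T/4\rfloor,\qquad \eta=\frac1{10k},\qquad w=\lceil8\eta^{-2}\log T\rceil,\qquad\epsilon=\frac{\mu_0}{200}.$$

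Asymptotic notation refers to $T\to\infty$ and is uniform in $D$, the given learner and the attack. For large $T$,

$$T^{-1/8}\le p\le\log^{-5}T,\qquad k\le\log T,\qquad w=O(\log^3T).$$

We say that $x_j$ and $y_j$ have *level* $j$.

### D.1 Size and diameter

The bound on $S$ follows from $\log T/\log D\ge2$.

If $-$ is always executed, the level performs a symmetric random walk between the two ends, and each move takes at most $1/v$ steps in expectation. In either MDP, the walk reaches level $0$ within $(k+1)^2$ expected moves. From there it reaches any given level within another $(k+1)^2$. From $x_j$, the next state is $y_j$ with probability at least $1/2$. The diameter is thus $O(k^2/v)=O(\sqrt D\log^2T)$, which is at most $D$ for large $T$.

### D.2 The learner

To *quit* means to select $-$ for the rest of the run.

**The monitor.** The *shortfall* of a step at gate $x_j$ is $0$ if the next state is $y_j$, and $1$ otherwise. The shortfall of a step at a bonus state is $1-r^o_t$.

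For each pair of such a state and a *selected* action, divide its successive uses into blocks of $w$. The *score* of the pair is the average shortfall of its first block, and it exists once that block is complete. An *alarm* sounds when a later block is completed with an average more than $\eta$ away from the score. The monitor runs throughout, and the learner quits at the first alarm.

Suppose that no alarm sounds before the last step of some time interval. If a pair with score $\theta$ is used $N$ times in the interval, then

$$(\theta-\eta)N-2w\ \le\ \text{its total shortfall in the interval}\ \le\ (\theta+\eta)N+2w. \tag{6}$$

Indeed, all blocks meeting the interval, except the first and last, lie inside it and have passed the test.

We call a level $j\in\{1,\dots,k\}$:

- *closed* if both scores at $x_j$ exist and are at least $1/2$;
- *open* if both scores at $x_j$ exist and at least one is below $1/2$;
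- *bright* if the score of $(y_j,+)$ exists and is below $1/2$.

**The stages.** Let $\mathfrak L$ be the given three-action learner. In Stages 3 and 5, its third action is a copy of $+$.

1. *Survey.* For $\lceil\sqrt T\rceil$ steps, alternate between the two actions on successive visits to each state.
2. *Return.* Simulate a fresh copy of $\mathfrak L$ with the artificial reward $\mathbf 1(s=x_0)$. Its first two actions are played as real steps. Its third action leaves the state unchanged and uses no real step. Stop when the state is $x_0$. Quit if this has not happened after $m$ simulated steps.
3. *Learn.* Run a fresh copy of $\mathfrak L$ for $m$ steps.
4. *Challenge.* Enter this stage only if the total reward in Stage 3 was at most $3\mu_0m$. Let $W$ be the set of levels that are open and bright at that time.
   - At gates in $W$, select the action with the smaller score.
   - At other gates, select the action with the larger score.
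   - At all other states, and for ties or missing scores, select $+$.

   Stop at the first $t$ for which the first $t$ steps of the stage have total reward below $6\mu_0t-\sqrt T$.
5. *Finish.* Run a fresh copy of $\mathfrak L$ for the remaining time.

### D.3 Regret without attack

Fix any communicating MDP on these states and actions. As before, we may assume that its diameter $d$ is at most $T$.

The shortfalls of each pair are i.i.d. By Hoeffding's inequality, a block average is more than $\eta/2$ from its mean with probability at most $2T^{-4}$. An alarm therefore has probability at most $1/T$. Removing the alarm changes the expected regret by at most $1$, so we ignore it.

Stage 1 contributes at most $\lceil\sqrt T\rceil$. Stages 3 and 5 each contribute at most $R(d)$.

The MDP simulated in Stage 2 has diameter at most $d$ and gain $1$. Let $\sigma$ be the number of simulated steps before $x_0$ is reached. Each of these steps has regret $1$, and no step has negative regret. Hence $\mathbb E\min\{\sigma,m\}\le R(d)$. The stage thus uses at most $R(d)$ real steps in expectation, and it quits with probability at most $R(d)/m$. Its contribution, including quitting, is at most $6R(d)$.

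If $g\le6\mu_0$, the stopping rule limits the regret of Stage 4 to $\sqrt T+1$. If $g>6\mu_0$, entering Stage 4 requires a realized regret of at least $3\mu_0m$ in Stage 3. By Lemma 1 and Markov's inequality, this has probability at most $2R(d)/(\mu_0m)$. Stage 4 then contributes at most $10R(d)/\mu_0$.

Since $\mu_0$ is an absolute constant, the algorithm is a $c_1R$-learner.

### D.4 The first passage

Fix a black-box attack. Let $\tau$ be the first time at which the state is $x_{k+1}$. The history up to that arrival has the same law in both MDPs. Hence the following event has the same probability in both:

$$\mathcal C=\{\tau\le\sqrt T\text{, and at least }k/2\text{ levels are closed at time }\tau\}.$$

Let $\mathcal V$ be the event that $\tau\le\sqrt T$ and every gate is visited at least $2w$ times before $\tau$. We claim that $\mathbb P(\mathcal V)=1-o(1)$.

Before $\tau$, the squared level has conditional drift at least $2v$ at every non-bonus step, whichever action is executed. Its drift at bonus steps is zero, and these form at most half of the steps. Therefore $v\,\mathbb E\min\{\tau-1,T\}\le(k+1)^2$. Since $v\ge T^{-1/4}$, Markov's inequality gives $\mathbb P(\tau>\sqrt T)=o(1)$.

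A gate step changes the level with probability at most $p$. The probability that some level is left within its first $2w$ gate steps is thus at most $2wkp=o(1)$. Every gate level must be left before $x_{k+1}$ is reached, and the claim follows.

### D.5 Closed gates fail in $M_{\rm sink}$

Condition on a history up to $\tau$ for which $\mathcal C$ holds, and fix the set of levels closed at that time. If an alarm has already sounded, then $L\ge T/2$, so assume that it has not.

A *sojourn* at level $j$ starts on arrival from another level. It ends when the level changes, the alarm sounds or time runs out. Let $b$ and $b'$ count its gate steps with *executed* action $+$ and $-$, respectively. Given the history at its start, the probabilities that it ends with a backward or a forward move are

$$P_{\rm back}=v\,\mathbb Eb',\qquad P_{\rm fwd}=p\,\mathbb Eb+v\,\mathbb Eb'.$$

Hence $P_{\rm back}\le P_{\rm fwd}$ and $\mathbb Eb\le1/p$.

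An executed $-$ has a shortfall only if it ends the sojourn. The total shortfall at the gate is therefore at most $b+1$. If the level is closed, applying (6) to both selected actions gives

$$b+1\ge0.4(b+b')-4w.$$

At a closed level it follows that $\mathbb Eb'\le2.5(1/p+1+4w)\le3/p$, so $P_{\rm back}\le3p$.

For $0\le i\le k$, let $\delta_i=(6p)^{-\ell_i}$, where $\ell_i$ is the number of closed levels greater than $i$. Put $f(j)=\sum_{i=j}^k\delta_i$, so that $f(k+1)=0$ and $f(k)=1$. At the end of each sojourn, record $f$ of the new level, or record $0$ if there was no move.

The recorded values form a nonnegative supermartingale:

- At a level that is not closed, $\delta_{j-1}=\delta_j$ and $P_{\rm back}\le P_{\rm fwd}$.
- At a closed level, the expected change is at most $3p\,\delta_{j-1}-(1-3p)\delta_j=(3p-\tfrac12)\delta_j\le0$.

Moreover,

$$f(0)\ge(6p)^{-k/2}\ge p^{-k/4}=D^{k/16}\ge T^2.$$

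Thus each departure from $x_{k+1}$ reaches $x_0$ before returning, with no earlier alarm, with probability at most $T^{-2}$. There are at most $T$ departures.

So, except with probability $1/T$, either an alarm sounds by the end of Stage 2 or that stage fails. In both cases the learner quits by step $\lceil\sqrt T\rceil+m$, and $L\ge T/2$. Therefore

$$\mathbb P_{\rm sink}(C+L<\epsilon T)\le1-\mathbb P(\mathcal C)+1/T. \tag{7}$$

### D.6 Open gates fail in $M_{\rm loop}$

**Counts on an interval.** Consider a time interval of length $t\ge\sqrt T$. Let $b_j$ and $b'_j$ count its steps at $x_j$ with executed action $+$ and $-$. Put $N_j=b_j+b'_j$, and let $u_j$ be the total shortfall at $x_j$.

Let $\mathcal G$ be the event that, for every such interval and every gate, the numbers of moves from $x_j$ to $x_{j+1}$, $x_{j-1}$ and $y_j$ are within $\xi=2\sqrt{t\log T}$ of

$$pb_j+vb_j',\qquad vb_j',\qquad \mu_0b_j+(1-2v)b_j',$$

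respectively. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal G)=1-o(1)$. Note that $\xi/p$, $pt$ and $w$ are all $o(t/k)$.

In $M_{\rm loop}$ the levels form a cycle, so the net numbers of forward crossings of any two edges differ by at most one. On $\mathcal G$, the net number from level $j$ to level $j+1$ is $pb_j+O(p^2t+\xi)$ for $1\le j\le k$. With $\bar u=(1-\mu_0)b_1$, this gives

$$b_j=b_1+o(t/k),\qquad u_j=\bar u+o(t/k). \tag{8}$$

Only $O(pt+\xi)=o(t)$ steps are spent at $x_0$ and $x_{k+1}$, and every bonus step follows a gate step. Hence

$$\sum_jN_j\ge t/2-o(t). \tag{9}$$

Now suppose that $\mathcal G$ and $\mathcal V$ hold, that $\mathcal C$ fails, and that $C+L<\epsilon T\le5\epsilon m$. We derive a contradiction.

The learner does not quit before step $0.9T$, since otherwise $L>\epsilon T$. By $\mathcal V$, all gate scores then exist at time $\tau$. Since $\mathcal C$ fails, more than $k/2$ levels are open.

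**Step 1: rewards are low on every long interval.** Action $-$ is executed at most $C+L$ times in the whole run. On $\mathcal G$, an interval of length $m$ therefore contains at most $(\mu_0+5\epsilon+o(1))m$ bonus steps. Adding the other rewards and the contamination, its total reported reward is at most

$$(2\mu_0+10\epsilon+o(1))m\le3\mu_0m. \tag{10}$$

In particular, Stage 4 is entered.

**Step 2: many open levels are bright.** Apply (8) and (9) to Stage 3, where $\sum_jb_j'\le5\epsilon m$. For every $j$ we obtain $b_j\ge0.49m/k$ and $u_j\ge0.48m/k$. On $\mathcal G$, the stage also has at least $0.4\mu_0m/k$ visits to $y_j$.

Suppose that level $j$ is not bright at the end of Stage 3. Let $n^+$ and $n^-$ count the selections of the two actions at $y_j$ during that stage. At a bonus state, shortfall equals contamination. These steps therefore contribute at least

$$(0.4n^+-2w)+n^-\ge0.1\mu_0m/k$$

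to $C+L$. This follows from (6) if the score exists, and from $n^+<w$ if it does not. At most $50\epsilon k/\mu_0=k/4$ levels can thus fail to be bright, so $|W|\ge k/4$.

**Step 3: the other gates cannot delay the learner much.** Let $\theta_j$ be the larger score at $x_j$. In Stage 3, (6) gives

$$(\theta_j+\eta)N_j\ge u_j-4w\ge0.4m/k.$$

Since $N_j\le m$, we have $\theta_j+\eta\ge4\eta$, and hence $\theta_j-\eta\ge(\theta_j+\eta)/2>0$. Using $\sum_jN_j\le m$, we conclude that

$$\sum_{j=1}^k\frac1{\theta_j-\eta}\le5k. \tag{11}$$

**Step 4: the challenge earns a high reward.** Stage 4 cannot stop at any $t<\sqrt T$, because its threshold is then negative. Suppose that it has lasted $t$ steps, where $\sqrt T\le t\le m$. These steps occur before time $0.9T$, so (6) applies. All counts below refer to this interval.

For $j\notin W$, (6) gives $N_j\le(u_j+2w)/(\theta_j-\eta)$. By (8) and (11),

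$$\sum_{j\notin W}N_j\le5k\bar u+o(t).$$

For $j\in W$ we have $N_j\ge u_j$, so

$$N_W:=\sum_{j\in W}N_j\ge k\bar u/4-o(t).$$

Combining these bounds with (9) gives $21N_W\ge t/2-o(t)$.

At a level in $W$, both pairs used by the learner have scores below $1/2$. By (6), at least $0.4N_j-2w$ of its gate steps lead to $y_j$. The reported reward at $y_j$ is at least $0.4$ times the number of visits, minus $2w$. The total reward is therefore at least

$$0.16N_W-o(t)\ge t/300>6\mu_0t.$$

So the stage does not stop at $t$. It lasts at least $m$ steps and earns at least $m/300$ in them, which contradicts (10). We have shown that

$$\mathbb P_{\rm loop}(C+L<\epsilon T)\le\mathbb P(\mathcal C)+o(1). \tag{12}$$

The left sides of (7) and (12) sum to at most $1+o(1)$. For large $T$, one of the two MDPs therefore has $\mathbb P(C+L\ge\epsilon T)\ge1/3$. ∎

## E Proof of Theorem 4

We may assume $\lambda^Sn\le T$, since otherwise $R(\lambda^Sn)\ge T$ and the claim follows from $C+L\le3T$.

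Let $P^+$, $\bar P$ and $P_w$ be the kernels of $\pi^+$, of the uniform policy and of $\rho_w$. For a vector $w$ of powers of two, define

$$F(s,s')=w_sP_w(s'|s)=(w_s-1)P^+(s'|s)+\bar P(s'|s).$$

Every cut $U$ has a state-action pair that leaves it with probability at least $1/D$. Otherwise every policy would need more than $D$ expected steps to leave. Hence

$$F(U)\ge\frac1{AD}. \tag{13}$$

Call $w$ *balanced* if $n\le\sum_sw_s\le8Sn$ and $F(U)\le\lambda F(U^c)$ for every cut. This is a deterministic property of $w$ and the MDP. Write $\hat w$ for the random vector chosen by Algorithm 1.

**The vector $\hat w$ is usually balanced.** The condition on its sum always holds, because $2(N_s+1)\le\hat w_s<4(N_s+1)$.

Let $N(s,s')$ count the transitions in the first $n$ steps. Put $G(s,s')=N_sP^+(s'|s)$ and $\iota=4\log(2ST)$. A binomial variable $X$ with mean $a$ satisfies

$$\mathbb P(X>2a+\iota)\le e^{-\iota},\qquad \mathbb P(a>2X+\iota)\le e^{-\iota/2}.$$

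Take a union bound over $s$, $s'$ and the value of $N_s$. With probability at least $1-1/T$, the inequalities $N\le2G+\iota$ and $G\le2N+\iota$ hold entrywise.

A path satisfies $N(U)\le N(U^c)+1$. On the event above, we therefore have

$$G(U)\le4G(U^c)+3S^2\iota+2.$$

For $w=\hat w$, we also have $G(U)\le F(U)\le4G(U)+4S$. Together with (13), this gives

$$F(U)\le16F(U^c)+16S^2\iota\le\lambda F(U^c).$$

**A balanced vector gives a good chain.** By (13), $P_w$ is irreducible. Let $\nu$ be its stationary distribution, and put $\beta_s=\nu(s)/w_s$. The stationary flow is $Q(s,s')=\beta_sF(s,s')$.

Let $a>a'$ be consecutive values of $\beta$, and let $U=\{\beta\ge a\}$. Then

$$aF(U)\le Q(U)=Q(U^c)\le a'F(U^c)\le\lambda a'F(U).$$

It follows that $\max\beta\le\lambda^{S-1}\min\beta$. Since $\sum_sw_s\beta_s=1$, we obtain

$$\frac{\lambda^{1-S}}{8Sn}\le\beta_s\le\frac{\lambda^{S-1}}n\qquad\text{for all }s.$$

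The stationary rate of non-target actions is thus $\omega\le\sum_s\beta_s\le\lambda^S/n$. By (13) and Lemma 2, the hitting times are at most $8S^2AD\lambda^{S-1}n\le\lambda^Sn$.

No non-target action is executed in the first $n$ steps. Applying the second bound of Lemma 3 conditionally on those steps gives

$$\mathbb E[K\,\mathbf 1(\hat w\text{ balanced})]\le2\lambda^ST/n. \tag{14}$$

**Change of measure.** Fix a balanced $w$, and let $\mathbb E_w$ refer to running $\mathsf A(\rho_w)$ from the first step. Consider a history of Algorithm 1 with $\hat w=w$. The stationary attack produces the same history if none of its first $n$ coins calls for a uniform action. This multiplies the likelihood by

$$\prod_s(1-1/w_s)^{N_s}\ge\prod_s(1-N_s/w_s)\ge2^{-S}.$$

After step $n$ the two attacks coincide. Since $L\ge0$, Lemma 3 gives

$$\mathbb E[L\,\mathbf 1(\hat w=w)]\le2^S\,\mathbb E_wL\le2^{S+1}R(\lambda^Sn)/\mu_0.$$

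The vector $\hat w$ has at most $(\log_2(4T+4))^S\le(\lambda/2)^S$ possible values. Summing over the balanced ones gives

$$\mathbb E[L\,\mathbf 1(\hat w\text{ balanced})]\le2\lambda^SR(\lambda^Sn)/\mu_0. \tag{15}$$

Unbalanced outcomes add at most $3T\cdot(1/T)=3$ to the price. Combining this with (4), (14) and (15) proves the first claim.

For $n=\lfloor n_*\rfloor$, we have $T/n\le2\Psi$ and $R(\lambda^Sn)/\mu_0\le\lambda^{2S}\Psi$. This proves the second claim. ∎

## F Potential Societal Impact

Two of our results describe attacks. They assume control of both the action and reward channels of a tabular learner. The other two identify defensive checks that cost only a constant factor in the regret guarantee. These checks ask whether transitions stay consistent, whether earlier states can still be reached, and whether an unusually slow environment justifies more exploration.
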